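# Offline multi-objective optimization in most directions: matching query bounds for every number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud proved that, for a fixed number $d$ of objectives, approximating a Pareto front in Hausdorff distance takes $\Omega(\epsilon^{-(d-1)})$ comparisons, little less than random search. We ask instead for relative error $\epsilon$ in all but a fraction $\delta$ of the directions, under the uniform distribution on the simplex. A query asks whether an objective vector is attainable, and the front is arbitrary up to a normalization of scale. For all $d\ge2$, $\epsilon\le10^{-1}$ and $\delta\le10^{-3}$, the randomized query complexity lies between
$$\binom{d-1+\lfloor c\lambda\rfloor}{d-1}\quad\text{and}\quad\binom{d-1+\lfloor C\lambda\rfloor}{d-1},\qquad \lambda=\frac{\ln(1/\delta)}{\epsilon},$$
where $c,C>0$ are absolute constants. Thus (i) for fixed $d$ the complexity is $\Theta(\lambda^{d-1})$, and (ii) for fixed $\epsilon,\delta$ it is polynomial in $d$, of degree $\Theta(\lambda)$. Moreover, (iii) the lower bound persists when queries return exact values, and (iv) algorithms that output an archive of attainable points need exponentially many points, even on a linear front. The matching bounds count queries, not arithmetic operations.

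## 1 Introduction

In offline multi-objective optimization (MOO), the trade-offs between $d$ objectives are computed before the user states any preference. Teytaud [1] measured the error by the Hausdorff distance. He showed that comparison-based algorithms need $\Omega(\epsilon^{-(d-1)})$ steps, while random search needs about $\epsilon^{-d}$ under a density assumption. He concluded that little can be gained over random search when many objectives conflict.

That analysis lets $\epsilon$ tend to zero with $d$ fixed. It also requires accuracy for every preference, however unlikely, and it represents the front by the visited points. It therefore leaves open what a fixed precision costs as $d$ grows, if a small fraction of the preferences may be missed and the output may take any form.

We determine this cost. A preference is a direction $w$ of the simplex, and the task is to locate the point at which the ray through $w$ leaves the attainable set. Put
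$$N(d,t)=\binom{d-1+\lfloor t\rfloor}{d-1},\qquad p=\ln(1/\delta),\qquad \lambda=p/\epsilon .$$
Throughout, $d\ge2$, $0<\epsilon\le10^{-1}$ and $0<\delta\le10^{-3}$.

**Upper bound** (Theorem 1): for every front, $N(d,C\lambda)$ yes/no attainability queries suffice, with probability at least $2/3$, for relative error $\epsilon$ outside a fraction $\delta$ of the directions.

**Lower bound** (Theorem 2): every algorithm needs $N(d,c\lambda)$ queries on some front, even if each query returns the exact position of the front along a ray.

**Lower bound for archives** (Theorem 3): a set of attainable points reaching this precision on the linear front has at least $(1-\delta)(e^\epsilon-1)^{-(d-1)}$ elements.

The upper bound assumes no convexity, no smoothness and no redundancy among the objectives. The quantity $N(d,H)$ is familiar in the field: it counts the directions in the Das–Dennis design with $H$ divisions [3], used by MOEA/D [4] and NSGA-III [5]. Our algorithm does not query that design, but its size turns out to be the right measure of difficulty.

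Section 2 proves the upper bound, Section 3 proves the lower bounds, and Section 4 examines the assumptions.

### State of the art

The general bounds for covering a whole front are exponential in $d$. This applies to [1], to multiplicative approximation [6], and to monotone search on grids [7]. It also applies to the recent ratio covers of convex sets [8]. Restricted families of objectives are studied in [2], and attainability queries in [9, 10]. The difficulty has led to proposals to stop approximating the entire front [11].

Averaging over preferences is an established practice [12, 13]. So are polar descriptions of fronts [14] and learned models in place of archives [15]. We know of no earlier query bound polynomial in $d$ for arbitrary fronts.

The closest mathematical results come from learning theory.

- Learning a monotone subset of the cube up to a small constant volume costs $\exp(\tilde\Theta(\sqrt d))$ queries [16, 17].
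- For Euclidean Lipschitz functions on the cube, approximation in $L^2$ has complexity $N(d+1,\epsilon^{-2})^{\Theta(1)}$ [18].
- On the cube, $\ell_\infty$-Lipschitz functions are close in mean to functions of boundedly many coordinates [19, 20]. This fails in our setting (Section 4).

These methods control a mean error. After the change of variables below, the low-degree method [21] already gives a polynomial in $d$, but with a degree polynomial in $1/\delta$ (Section 4). Our main work is to reach the optimal degree $\ln(1/\delta)/\epsilon$, and to match it uniformly in $d$.

We borrow four ideas: dyadic digits for bounding influences [20], the threshold argument of Bollobás and Thomason [22], minimum-distance estimation [23], and the choice of a level of slow growth, as in region growing [24].

### Notations and definitions

Objectives are nonnegative and are maximized. A front is represented by the set $X\subset[0,\infty)^d$ of vectors that it weakly dominates. Let $\mathcal P_d$ be the family of all compact, downward closed sets $X$ such that $\mathbf 1=(1,\dots,1)\in X$ and $2\cdot\mathbf 1\notin X$. The last two conditions only fix the scale. For $w\in(0,\infty)^d$, let
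$$\rho_X(w)=\max\{t: tw\in X\}.$$

A *query* asks whether a positive vector $y$ belongs to $X$. In the problems of [1], $\mathit{fitness}(y)$ equals $y$ on $X$ and $0$ elsewhere, so a query is one dominance comparison with the origin. For a general problem it is one call to a feasibility solver.

Let $w$ be uniform on the simplex $\Delta=\{w>0:\sum_iw_i=1\}$. A function $\hat\rho$ has *precision $(\epsilon,\delta)$* if
$$\mathbb P_w\big(|\ln\hat\rho(w)-\ln\rho_X(w)|>\epsilon\big)\le\delta. \tag{1}$$
In each good direction, every coordinate of the boundary point $\rho_X(w)w$ is then known within a factor $e^\epsilon$. Between two fronts, the supremum of this error over all $w$ is their $\ell_\infty$ Hausdorff distance in logarithmic coordinates.

Let $Q(d,\epsilon,\delta)$ be the least query budget of a randomized algorithm that achieves (1) with probability at least $2/3$ for every $X\in\mathcal P_d$. Define $Q^*$ in the same way, with queries that return the real number $\rho_X(y)$. Clearly $Q^*\le Q$.

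We work in logarithmic coordinates. Call $f:\mathbb R^d\to\mathbb R$ *admissible* if it is nondecreasing and $f(\xi+t\mathbf 1)=f(\xi)+t$ for all $\xi,t$. Such a function is 1-Lipschitz for $\ell_\infty$, so $\sum_i|\partial_if|\le1$ almost everywhere. With exponentials taken coordinatewise, the function
$$f_X(\xi)=-\ln\rho_X(e^\xi)$$
is admissible, and $f_X(0)\in(-\ln2,0]$. One query decides whether $f_X(\xi)\le t$, since this means $e^{\xi-t\mathbf 1}\in X$.

Let $W_1,\dots,W_d$ be independent exponential variables of mean 1, with sum $S$. Then $W/S$ is uniform on $\Delta$ and independent of $S$. Unless stated otherwise, a random $\xi$ means $\xi=\ln W$. Its coordinates have the unimodal density $\varphi(z)=e^{z-e^z}\le1$.

Finally, let $m=d-1$ and let $H,j$ be integers with $1\le j\le\min(m,H)$. Then
$$\Big(\frac{mH}{j^2}\Big)^j\le\binom mj\binom Hj\le N(d,H)\le\min\Big\{\Big(\frac{e(m+H)}m\Big)^m,\Big(\frac{e(m+H)}H\Big)^H\Big\}. \tag{2}$$
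In Sections 2 and 3, all constants, including those in $O(\cdot)$, are absolute.

## 2 Upper bounds for random sampling followed by a fit

Give $(0,1)^d$ the uniform measure. For a locally Lipschitz function $h$ on this cube, write
$$\Gamma h(x)=\sum_i x_i(1-x_i)\,|\partial_ih(x)|.$$
Let $\mathcal L$ be the class of such functions with values in $[0,1]$ and $\Gamma h\le1$ almost everywhere. The following routine learns $h\in\mathcal L$ from tests "is $h(x)\le t$?".

**Algorithm 1.** The parameters are $1\le\Lambda\le d$ and $0<\alpha\le1/2$.

1. Let $V$ be the space of step functions given by Lemma 2 below, with $\eta=1/1200$. Let $\mathcal T$ be the finite family of sets $\{q>1/2\}$, $q\in V$.
2. Draw $n=\lceil8e^{4\Lambda}\ln(2|\mathcal T|/\alpha)\rceil$ independent uniform pairs $(x^j,t_j)\in(0,1)^d\times(0,1)$, and test each of them.
3. For $E\in\mathcal T$, let $I_E$ be the fraction of indices $j$ such that $x^j\in E$ and $h(x^j)>t_j$.
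4. In a fixed $L^1$-dense sequence of $\mathcal L$, return the first $g$ such that $|\int_Eg-I_E|\le e^{-2\Lambda}/2$ for all $E\in\mathcal T$. Return $0$ if there is none.

**Theorem 1.** *There is an absolute constant $C$ such that $Q(d,\epsilon,\delta)\le N(d,C\lambda)$ for all $d\ge2$, $\epsilon\le10^{-1}$ and $\delta\le10^{-3}$.*

The theorem rests on an exponential tail bound for the error of Algorithm 1, which we prove afterwards.

**Lemma 1.** *Algorithm 1 makes at most $(2d/\Lambda)^{O(\Lambda)}\ln(1/\alpha)$ tests. For every $h\in\mathcal L$, with probability at least $1-\alpha$, its output satisfies*
$$\mathbb P_x\big(|h(x)-g(x)|\ge t\big)\le e^{2-\Lambda t}\qquad\text{for all }t\ge0.$$

**Proof of Theorem 1.** Write $f=f_X$.

*First step: reduction.* It suffices to build a function $G$ such that
$$\mathbb P(|G(\xi)-f(\xi)|>\epsilon)\le\delta/3, \tag{3}$$
where the probability is over both the algorithm and an independent $\xi$. Indeed, draw one independent copy of $S$ and output $\hat\rho(w)=S\exp(-G(\ln(Sw)))$. We have $\rho_X(w)=S\exp(-f(\ln(Sw)))$, and $\ln(Sw)$ has the law of $\xi$. The left side of (1) therefore has expectation at most $\delta/3$, and Markov's inequality applies. Below, $G$ is $0$ wherever it is not otherwise defined.

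*Second step: the case $3\lambda\le d$.* We first locate the typical values of $f$. Let $\xi',\xi^1,\dots,\xi^k$ be independent copies of $\xi$. The coordinatewise minimum of $\xi^1,\dots,\xi^k$ has the law of $\xi-(\ln k)\mathbf 1$. By admissibility and exchangeability,
$$\mathbb P\big(f(\xi)-\ln k>f(\xi')\big)\le\mathbb P\big(\min_jf(\xi^j)>f(\xi')\big)\le\frac1{k+1}.$$
Taking $k=\lfloor\delta^{-2}\rfloor$ gives $\mathbb P(|f(\xi)-f(\xi')|>2p)\le2\delta^2$.

Draw $\xi'$, and give up if $\|\xi'\|_\infty>\ln d+2p$. Since $\mathbb P(|\xi'_i|>z)\le2e^{-z}$, this has probability at most $2\delta^2$. Otherwise, find $t_0=\lceil f(\xi')\rceil$ with $O(p+\ln d)$ queries.

The variables $x_i=1-\exp(-e^{\xi_i})$ are independent and uniform, and
$$dx_i/d\xi_i=e^{\xi_i}(1-x_i)\ge x_i(1-x_i).$$
Hence, for every real $a$, the function $h_a(x)=\min(1,\max(0,f(\xi)-a))$ belongs to $\mathcal L$. A test on $h_a$ costs one query.

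Run Algorithm 1 with $\Lambda=3\lambda$ and $\alpha=\delta^2$ on every $h_a$ with $a\in\frac12\mathbb Z$ and $|a-t_0|\le2p+2$. There are at most $10p$ such values of $a$. Each output $g_a$ satisfies $|g_a(x)-h_a(x)|\le\epsilon$, except with joint probability at most $\delta^2+e^2\delta^3\le2\delta^2$.

Set $G(\xi)=a+g_a(x)$ for the first $a$ such that $\epsilon<g_a(x)<1-\epsilon$. Suppose that $|f(\xi)-f(\xi')|\le2p$ and that all the $g_a$ are accurate at $x$. Some $a$ in our range has $f(\xi)-a\in[1/4,3/4]$, so the rule selects a value. For the selected value, $0<h_a(x)<1$, and hence $|G(\xi)-f(\xi)|\le\epsilon$.

The failure probability is at most $(4+20p)\delta^2\le\delta/3$. Since $p\le d\le(2d/\Lambda)^\Lambda$, the total number of queries is at most $(2d/\Lambda)^{C_1\Lambda}$ for some constant $C_1\ge1$.

*Third step: a coarse grid when $3\lambda>d$.* Let $s=\max(\epsilon,d/(6\lambda))$. For $a\in\mathbb Z^d$, put
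$$K_a=s\,(a+[0,1)^d),\qquad k(a)=\lceil f(sa)/s\rceil .$$
Admissibility gives
$$k(a+\mathbf 1)=k(a)+1,\qquad k(a+e_i)-k(a)\in\{0,1\},\qquad |f-sk(a)|\le s\ \text{ on }K_a. \tag{4}$$

We have $\mathbb Ee^{|\xi_i|/2}\le\mathbb EW_i^{1/2}+\mathbb EW_i^{-1/2}=\frac32\sqrt\pi<e$. Therefore $\mathbb P(\|\xi\|_1>2d+4p)\le\delta^2$. Since $(2d+4p)/s+d\le20\lambda$, with probability at least $1-\delta^2$ the point $\xi$ lies in a cube indexed by
$$\mathcal A=\{a\in\mathbb Z^d:\|a\|_1\le20\lambda\}.$$
Let $\mathcal A_0$ consist of the elements of $\mathcal A$ with a zero coordinate. Subtracting a median coordinate does not increase the $\ell_1$ norm. So every line $a+\mathbb Z\mathbf 1$ that meets $\mathcal A$ also meets $\mathcal A_0$. By (2),
$$|\mathcal A_0|\le d\,2^{d-1}N(d,20\lambda)\le(O(\lambda/d))^{d-1}.$$

Find $k(0)$ with $O(1/s)=O(\lambda/d)$ queries. Then visit $\mathcal A_0$ in order of increasing norm. Each new element has a neighbor that was already visited, so by (4) one query determines its value. We now know $k$ on all the lines that meet $\mathcal A$. If $s=\epsilon$, then $G=sk(a)$ on $K_a$ satisfies (3).

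*Fourth step: refinement inside the cubes.* It remains to treat $s=d/(6\lambda)>\epsilon$, in which case $p<d/6$.

Conditionally on $\xi\in K_a$, the coordinates are independent. Each has a unimodal density $\psi_i$ on an interval of length $s$. Let $x_i$ be its distribution function evaluated at $\xi_i$. On one side of $\xi_i$ the density is at most $\psi_i(\xi_i)$, so
$$x_i(1-x_i)\le\min(x_i,1-x_i)\le s\,\psi_i(\xi_i).$$
Together with (4), this shows that $h(x)=\frac12+\frac{f(\xi)-sk(a)}{2s}$ belongs to $\mathcal L$.

Run Algorithm 1 on $h$ with $\Lambda=d$ and $\alpha=\delta^2$. It uses $2^{O(d)}$ queries and defines $G$ on $K_a$. The conditional probability of an error above $\epsilon$ is at most
$$\delta^2+e^{2-d\epsilon/(2s)}=\delta^2+e^2\delta^3\le2\delta^2.$$

We do this on only a few cubes of each line. Let $r=\lceil1/(sd)\rceil$, and draw a uniform residue modulo $r$. Call $a$ a *base* if $a_d$ has this residue. Every integer vector is uniquely $a+j\mathbf 1$, with $a$ a base and $0\le j<r$. Learn $G$ on the bases of the elements of $\mathcal A$, and extend it by
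$$G(\xi+js\mathbf 1)=G(\xi)+js,\qquad \xi\in K_a,\quad 0\le j<r.$$

We have $js<1/d$, and $\varphi(z+t)\le e^t\varphi(z)$ for $t\ge0$. Each of these translations thus multiplies probabilities by at most $e$. On average over the residue, the base cubes have total probability $1/r$. So the failure probability is at most $\delta^2+er\cdot2\delta^2/r\le\delta/3$.

Each line contributes at most $40\lambda/r+2\le7d^2+2$ bases. The third and fourth steps together use at most $(C_2\lambda/d)^{d-1}$ queries.

*Fifth step: comparison with $N$.* Let $H=\lfloor C\lambda\rfloor$ with $C$ large, and $m=d-1$. In the case of the second step, put $j=\lceil C_1\Lambda\rceil$. If $j\le m$, then (2) gives $N(d,H)\ge(2d/\Lambda)^j$, as required.

In all remaining cases $d=O(\lambda)$, and the number of queries is $(O(\lambda/d))^{d-1}$. Applying (2) with $j=m$ gives $N(d,H)\ge(H/m)^m$, which suffices. ∎

**Proof of Lemma 1.** The idea is that a slowly decreasing error tail produces a level set whose boundary is small relative to its own measure. Approximating this set within a *constant fraction of its measure* is enough to detect the error, however rare the set is. This is what makes the degree logarithmic in $1/\delta$.

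The functions in $V$ are constant on the cells of a grid with at most $2^{dB}$ cells, where $B=O(d)$ (Lemma 2). The family $\mathcal T$ has VC-dimension at most $\dim V+1$. Sauer's lemma [25, chap. 13] gives $|\mathcal T|\le(2^{dB}+1)^{\dim V+1}$. Since $(2d/\Lambda)^\Lambda\ge\max(d,2^\Lambda)$, the bound on the number of tests follows.

The mean of $I_E$ is $\int_Eh$. By Hoeffding's inequality, with probability at least $1-\alpha$ every $I_E$ is within $e^{-2\Lambda}/4$ of its mean. On this event a suitable $g$ exists, and $u=h-g$ satisfies
$$|u|\le1,\qquad\Gamma u\le2,\qquad\Big|\int_Eu\Big|<e^{-2\Lambda}\quad\text{for all }E\in\mathcal T. \tag{5}$$

Suppose that the tail bound fails. The function $z\mapsto e^{\Lambda z}\,\mathbb P(|u|\ge z)$ is upper semicontinuous, so it attains its maximum on $[0,1]$ at some $t$. Put $\beta=\mathbb P(|u|\ge t)$. Then $e^{\Lambda t}\beta>e^2$, and therefore
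$$t>2/\Lambda,\qquad\beta>e^{2-\Lambda},\qquad\mathbb P(|u|\ge z)\le\beta e^{\Lambda(t-z)}\quad(z\ge0). \tag{6}$$
Changing the sign of $u$ if necessary, assume $\mathbb P(u\ge t)\ge\beta/2$. Define
$$F=\min\big(1,\max(0,1+\Lambda(u-t))\big).$$
Then $\Gamma F\le2\Lambda$, and $\mathbb P(F>0)\le e\beta$ by (6). Lemma 2 with $\sigma=e\beta$ provides $q\in V$ such that $\|F-q\|_2^2\le\beta/400$.

Let $E=\{q>1/2\}$. On the two sets $\{F=1\}\setminus E$ and $E_0=E\cap\{F=0\}$ we have $|F-q|\ge1/2$. Each thus has measure at most $\beta/100$. By (6),
$$\int_{E_0}|u|\le\int_0^\infty\min\Big(\frac\beta{100},\beta e^{\Lambda(t-z)}\Big)dz=\frac\beta{100}\Big(t+\frac{1+\ln100}\Lambda\Big)\le0.04\,\beta t.$$
Moreover $u>0$ on $\{F>0\}$, and $\{F=1\}=\{u\ge t\}$. Consequently
$$\int_Eu\ge0.49\,\beta t-0.04\,\beta t\ge\frac{0.9\,e^{2-\Lambda}}\Lambda>e^{-2\Lambda},$$
which contradicts (5). ∎

**Lemma 2.** *Let $1\le\Lambda\le d$ and $0<\eta\le1$. Put $\ell=\lceil\log_2(2d/\Lambda)\rceil$ and $B=52\ell\Lambda/\eta$. There is a space $V$ of dimension $(2d/\Lambda)^{O(\Lambda/\eta)}$, spanned by Walsh functions of the first $\lfloor B\rfloor$ binary digits of the coordinates, with the following property. If $F:(0,1)^d\to[0,1]$ is locally Lipschitz, $\Gamma F\le2\Lambda$, and $\sigma\ge\max(\mathbb P(F>0),e^{-\Lambda})$, then*
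$$\min_{q\in V}\|F-q\|_2^2\le\eta\sigma .$$

**Proof.** Let $A^i_b$ average coordinate $i$ over the dyadic intervals of length $2^{-b}$. Put $D^i_0=A^i_0$ and $D^i_b=A^i_b-A^i_{b-1}$. For $\mathbf b\in\{0,1,\dots\}^d$, the operators $D_{\mathbf b}=\prod_iD^i_{b_i}$ are orthogonal projections that decompose $L^2$. The range of $D_{\mathbf b}$ is spanned by at most $2^{\|\mathbf b\|_1}$ Walsh functions. With $\omega_{\mathbf b}=\|D_{\mathbf b}F\|_2^2$, define
$$R_b=\sum_i\|F-A^i_bF\|_2^2=\sum_{\mathbf b}\omega_{\mathbf b}\,\#\{i:b_i>b\}.$$

Let $v$ be a locally Lipschitz function from $I=(a,a')\subset(0,1)$ to $[0,1]$, with average $v_I$. Then
$$\int_I(v-v_I)^2\le\frac1{2|I|}\iint_{I^2}|v(y)-v(y')|\,dy\,dy'\le\int_I\frac{(z-a)(a'-z)}{|I|}\,|v'(z)|\,dz. \tag{7}$$
The last weight equals $\big(\frac1{z-a}+\frac1{a'-z}\big)^{-1}$. It is therefore at most $z(1-z)$, and also at most $|I|/4$. As $\nabla F=0$ almost everywhere on $\{F=0\}$, we get
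$$R_b\le\int\Gamma F\le2\Lambda\sigma\qquad\text{for all }b. \tag{8}$$

For $b\ge2\ell$ we improve this estimate. Put $\theta_b=2^{-\lfloor b/2\rfloor}$. On a dyadic interval of length $2^{-b}$ inside $[\theta_b,1-\theta_b]$, the weight in (7) is at most $2^{-b}/4\le2^{-b/2}z(1-z)$. On every other such interval $\min(z,1-z)\le\theta_b$, and we bound the left side of (7) by $\int_Iv^2$. This gives
$$R_b\le2^{-b/2}\cdot2\Lambda\sigma+\int_{\{F>0\}}\#\{i:\min(x_i,1-x_i)\le\theta_b\}\,dx.$$
Let $Z_i=\#\{j\ge\ell:\min(x_i,1-x_i)\le2^{-j}\}$ and $Z=\sum_iZ_i$. Summing over $b$ yields
$$\sum_{b\ge2\ell}R_b\le4\Lambda\sigma+2\int_{\{F>0\}}Z.$$

The $Z_i$ are independent, and $\mathbb P(Z_i\ge r)=2^{2-\ell-r}$ for integers $r\ge1$. Hence
$$\mathbb E(3/2)^Z=(1+2^{2-\ell})^d\le e^{2\Lambda}.$$
Now $Z\le8\Lambda+(3/2)^{Z-8\Lambda}$ and $(3/2)^8>e^3$, so
$$\int_{\{F>0\}}Z\le8\Lambda\sigma+e^{-\Lambda}\le9\Lambda\sigma .$$
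Combining this with (8), we obtain
$$\sum_{\mathbf b}\omega_{\mathbf b}\,|\mathrm{supp}\,\mathbf b|=R_0\le2\Lambda\sigma,\qquad\sum_{\mathbf b}\omega_{\mathbf b}\|\mathbf b\|_1=\sum_{b\ge0}R_b\le26\ell\Lambda\sigma.$$

Let $V$ be the sum of the ranges of the $D_{\mathbf b}$ with $|\mathrm{supp}\,\mathbf b|\le k:=4\Lambda/\eta$ and $\|\mathbf b\|_1\le B$. By Markov's inequality, the omitted $\omega_{\mathbf b}$ sum to at most $\eta\sigma$. The number of possible supports is
$$\sum_{j\le k}\binom dj\le(d/\Lambda)^k(1+\Lambda/d)^d\le(d/\Lambda)^ke^\Lambda.$$
Each support carries at most $2^B$ vectors $\mathbf b$, and each of these contributes dimension at most $2^B$. Since $2^\ell\le(2d/\Lambda)^2$, the dimension bound follows. ∎

## 3 Lower bounds for all algorithms, and for archives

Teytaud conjectured that the restriction to comparisons is not essential to his lower bound. For the present criterion, the next theorem shows that exact values can change only the constant in front of $\lambda$.

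**Theorem 2.** *Let $d\ge2$, $\epsilon\le10^{-1}$ and $\delta\le10^{-3}$. Then $Q^*(d,\epsilon,\delta)\ge N(d,c\lambda)$ with $c=5\cdot10^{-5}$. More precisely:*

*(a) $Q^*>\frac12\binom dk$ for every integer $k$ with $1\le k\le\min(d-1,\lambda/4)$;*

*(b) $Q^*>\frac12\big(\lambda/(64d)\big)^{d-1}$ if $\lambda\ge64d$.*

As in the classical bounds for monotone search [7], we hide independent bits on an antichain. The new point is to show that the directions in which these bits matter have enough probability.

A *switching family* consists of admissible functions $f^-\le f^+$ with $f^+(0)-f^-(0)\le1/2$, and of a partition of $\{f^-<f^+\}$ into countably many measurable cells. For every set $\Sigma$ of cells, the function $f_\Sigma$ equal to $f^-$ on those cells and to $f^+$ elsewhere must be admissible. Write $U=\{f^+-f^->2\epsilon\}$.

**Lemma 3.** *If removing any $n$ cells from $U$ leaves probability at least $5\delta/2$, then $Q^*>n$.*

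**Proof of Theorem 2.**

*First step: proof of (a).* Let $\xi_{(1)}\le\dots\le\xi_{(d)}$ be the ordered coordinates. Take $f^-=\xi_{(k)}$ and $f^+=\xi_{(k+1)}$. A cell is specified by the set $J$ of the $k$ smallest coordinates. This is a switching family, because
$$f_\Sigma(\xi)=\min\Big(\xi_{(k+1)},\ \min_{J\in\Sigma}\max_{i\in J}\xi_i\Big).$$
Given $W_{(k+1)}=t$, the $k$ smaller variables are independent, with a decreasing density on $[0,t]$. Each is below $e^{-2\epsilon}t$ with probability at least $e^{-2\epsilon}$. Hence $\mathbb P(U)\ge e^{-2\epsilon k}\ge\sqrt\delta$.

By symmetry, the $\binom dk$ cells share this probability equally. Removing at most half of them leaves at least $\sqrt\delta/2\ge5\delta/2$, and Lemma 3 gives (a).

*Second step: the family for (b).* Put
$$L=\max\Big(1,\frac p{4d}\Big),\qquad s=\frac{16dL}\lambda=\max\Big(\frac{16d}\lambda,4\epsilon\Big)\le\frac12.$$
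Fix a shift $v\in\mathbb R^d$, to be chosen later. For $a\in\mathbb Z^d$ and $j\in\mathbb Z$, define
$$m_a(\xi)=\max_i(\xi_i+v_i-sa_i),\qquad f_j(\xi)=\min\Big\{m_a(\xi):\sum_ia_i=j\Big\}.$$
These functions are admissible. They satisfy $f_j\le f_{j-1}$ and $f_{j-d}=f_j+s$, and
$$f_j(\xi)\le t\iff\sum_i\big\lceil(\xi_i+v_i-t)/s\big\rceil\le j. \tag{9}$$
Take $f^-=f_1$ and $f^+=f_0$, so that $f^+-f^-\le s$. For $a$ with sum 1, let its cell be $\{m_a<f_0\}$.

Suppose $\xi$ is in this cell and $m_a(\xi)\le t<f_0(\xi)$. Then $a_i\ge\lceil(\xi_i+v_i-t)/s\rceil$ for every $i$. By (9) the right sides sum to at least 1, so equality holds in every coordinate. Taking $t$ close to $f_0(\xi)$ shows that the cells are disjoint. Hence $f_\Sigma=\min(f_0,\min_{a\in\Sigma}m_a)$, and we have a switching family.

The same equalities show that, within one cell and for given $\xi_d$, every other coordinate is confined to an interval of length $2s$.

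*Third step: the probability of $U$.* If $L=1$, let $\nu$ be the law of $\xi$. Otherwise let $\nu$ be uniform on $[-L,0]^d$, and note that $\varphi\ge e^{-2L}$ on $[-L,0]$. In both cases $\nu$ is a product probability measure with marginal densities at most $1/L$, and $\mathbb P\ge\sqrt\delta\,\nu$. Each cell has $\nu$-measure at most
$$(2s/L)^{d-1}=(32d/\lambda)^{d-1}.$$

Fix $\xi$, and take $v$ uniform on $[0,ds)^d$. By (9), the gaps $f_{j-1}-f_j$, for $j=1,\dots,d$, are the arcs cut on a circle of length $s$ by the independent uniform points $\xi_i+v_i\bmod s$. Adding $s$ to $v_1$ permutes these gaps cyclically. So $f_0-f_1$ has the law of a uniformly chosen arc, and it exceeds $2\epsilon$ with probability
$$\kappa=(1-2\epsilon/s)^{d-1}\ge\max\big(2^{-(d-1)},\,e^{-4\epsilon d/s}\big)\ge\max\big(2^{-(d-1)},\,\delta^{1/4}\big).$$

By Fubini's theorem, some $v$ gives $\nu(U)\ge\kappa$. Removing at most $\frac12(\lambda/(64d))^{d-1}$ cells loses $\nu$-measure at most $\kappa/2$. The remainder has probability at least $\delta^{3/4}/2\ge5\delta/2$, and Lemma 3 gives (b).

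*Fourth step: comparison with $N$.* Let $H=\lfloor c\lambda\rfloor$. If $H=0$, use (a) with $k=1$. If $H\ge1$ and $\lambda\ge700d$, then (2) gives
$$N(d,H)\le(e+2ec\lambda/d)^{d-1}\le\big(\lambda/(128d)\big)^{d-1},$$
and (b) applies. Otherwise $1\le H\le d/28$, and (a) with $k=3H$ applies, since
$$\binom d{3H}\ge\Big(\frac d{3H}\Big)^{3H}\ge\Big(\frac{4ed}H\Big)^H\ge2N(d,H).\qquad∎$$

**Proof of Lemma 3.** Subtract a constant so that $f^+(0)=0$. Choose $M\ge1$ so large that $\max_i\xi_i-M\le f^-(\xi)$ outside an event of probability less than $\delta/2$. Put
$$\tilde f_\Sigma(\xi)=\max\big(f_\Sigma(\xi),\ \max_i\xi_i-M\big).$$
The closure $X_\Sigma$ of $\{e^\xi:\tilde f_\Sigma(\xi)\le0\}$ belongs to $\mathcal P_d$, and $f_{X_\Sigma}=\tilde f_\Sigma$.

Include each cell in $\Sigma$ independently with probability $1/2$, and fix the random choices of the algorithm. The answer to an exact query depends on the status of at most one cell, which we reveal. After $n$ queries, the other statuses are still independent and fair. Reversing all of them preserves both their law and the output.

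On a set of probability greater than $2\delta$, this reversal changes $\tilde f_\Sigma$ by more than $2\epsilon$. So the output violates (1) for at least one of the two fronts. The algorithm therefore fails with probability at least $1/2$ on average over $\Sigma$, and hence on some fixed front. ∎

The algorithms in [1], including random search, output the set dominated by the attainable points that they have visited. Such an output cannot profit from Theorem 1.

**Theorem 3.** *Let $X=\{y\ge0:\sum_iy_i\le d\}$, and let $A\subset X$ be finite. If $\hat\rho(w)=\max_{y\in A}\min_iy_i/w_i$ has precision $(\epsilon,\delta)$, then*
$$|A|\ge(1-\delta)(e^\epsilon-1)^{-(d-1)}.$$

**Proof.** On $\Delta$ we have $\rho_X=d$. A point $y$ serves the direction $w$ only if $e^\epsilon y/d-w\ge0$. The coordinates of this vector have a sum that does not depend on $w$ and is at most $e^\epsilon-1$. So the directions served by $y$ lie in a reflected copy of the simplex, scaled by at most $e^\epsilon-1$. Their probability is at most $(e^\epsilon-1)^{d-1}$. A union bound concludes. ∎

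## 4 Discussion and conclusion

At fixed precision $(\epsilon,\delta)$, polynomially many queries describe any front, whereas an archive for the linear front needs more than $9^{d-1}$ points. The exponential cost disappears when rare directions may be missed and the front may be represented by a fitted function.

**Random search.** For $d\ge3\lambda$, once the level $t_0$ is found, our algorithm chooses all its queries at random, without looking at the answers. In this sense the message of [1] survives: adaptive search can improve only the constant in front of $\lambda$. The gain over the random search of [1] comes from the use made of the answers.

**The criterion.** We do not contradict the Hausdorff lower bound. Nothing is guaranteed for a direction chosen adversarially, and the boundary points located are in general only weakly Pareto-optimal. The guarantee does extend to every preference distribution with density at most $K$ relative to the uniform one. It suffices to replace $\delta$ by $\delta/K$, which adds $(\ln K)/\epsilon$ to $\lambda$. One run then serves all these distributions at once.

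**Conflicting objectives.** Theorem 1 does not come from discarding objectives. Take $f(\xi)=\min_i\xi_i$ and any set $J$ of $o(d)$ coordinates. With probability $1-o(1)$, $f$ equals $\min_{i\notin J}\xi_i$. This variable is independent of the coordinates in $J$ and has fluctuations of order one. So no function of those coordinates approximates $f$.

**The queries.** We assume that the attainability of a chosen objective vector can be tested. This holds for the hard problems of [1] and for solver-based methods [9, 10]. It need not hold when one can only evaluate points of an unrelated decision space. In the solver setting, the output describes the trade-offs, and obtaining a solution for a given direction takes a further call.

**Computation time.** We claim no efficient implementation of step 4 of Algorithm 1. Polynomial time in $d$ is nevertheless available at a larger exponent, by the low-degree method [21]. Apply Lemma 2 to $F=h$, with $\Lambda=\sigma=1$ and $\eta=\epsilon^2\delta^2/2$. Estimate the Walsh coefficients in $V$ by empirical means over $\lceil\dim V/\eta\rceil$ tests. The expected squared $L^2$ error is at most $2\eta$, so an error above $\epsilon$ has probability at most $\delta^2$.

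With this routine, the second step of Theorem 1 works for every $d$ and uses $(2d)^{O(1/(\epsilon\delta)^2)}$ operations on real numbers. Whether time $N(d,C\lambda)^{O(1)}$ is achievable remains open.

**The constants.** The constants $c$ and $C$ are far apart, so the bounds identify the order of the degree rather than a practical budget. Finding the sharp constant in front of $\ln(1/\delta)/\epsilon$ is a second open problem.
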